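\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{enumitem}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\bd}{\mathbf{d}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}

\title{\textbf{Exact Horizons for Transmission Channel Analysis in SVARMA Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many impulse responses are needed to compute the effect of a shock through a transmission channel. Impulse responses are known to be sufficient in structural vector autoregressions. We extend this result to statistically identified $K$-variate SVARMA$(p,q)$ models, where responses up to horizon $\max(p,q)+K\min(p,q)$ determine every transmission effect. Invertibility is replaced by a rank condition that holds at almost all parameter values. For invertible models with $p,q\ge1$ and no restrictions beyond identification, we then find the exact horizon of every channel. One family of channels, those equivalent to a restriction on the period of the outcome alone, never needs responses beyond that period. Every other channel needs the full bound in the worst case, needs exactly $p+q$ horizons at almost every model, and has an effect that cannot be estimated uniformly consistently.
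\end{abstract}

\section{Introduction}

Transmission channel analysis (TCA) splits the response to a structural shock into effects that travel along chosen sets of paths in a graph. \citet[henceforth WLSW]{wlsw}, who introduced the method, prove that in a structural vector autoregression (SVAR) every such effect is a function of impulse response functions (IRFs). The responses to the shock of interest and to the Cholesky-orthogonalised innovations are all that is needed. We extend this sufficiency theorem to structural vector autoregressive moving average (SVARMA) models and determine, channel by channel, how far out the responses must be known.

Moving average dynamics are common in linearised equilibrium models, but the existing result for them is negative. WLSW (Appendix F) give two SVARMA models that share their IRFs up to the horizon of the outcome and differ in a transmission effect. This example leaves open which channels are affected and how many further responses would resolve the ambiguity. Their framework is, moreover, confined to invertible models.

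Our first contribution is a sufficiency theorem for SVARMA$(p,q)$ models in $K$ variables. Under any scheme of statistical identification, the IRFs up to horizon
\begin{equation}\label{eq:Hstar}
H^*=\max(p,q)+K\min(p,q)
\end{equation}
determine the effects of all channels at all horizons. Only one shock has to be identified, and the model need not be invertible. We require instead that the moving average polynomial of the \emph{other} shocks has full column rank in the unit disc. This holds for all invertible and almost all non-invertible models.

Our second and main contribution is the exact horizon of every channel, for invertible models with $p,q\ge1$ and no restrictions beyond identification. There are only two cases. Call a channel \emph{terminal} if, up to a rearrangement of its paths, it restricts only the variables visited in the period $h$ of the outcome. A non-empty terminal channel requires exactly $\min(h,H^*)$ horizons. Every other channel requires exactly $H^*$, even if it is a single path that ends one period after the shock.

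Our third contribution shows that the same division governs two further questions in this setting. At almost every model, the exact horizons are $\min(h,p+q)$ and $p+q$, respectively. Without an identification scheme, even the entire sequence of IRFs is sufficient only for terminal channels. As a consequence, no other channel has an effect that can be estimated uniformly consistently over the identified models.

Besides WLSW, the closest work on transmission is \citet{dufourwang}, who allocate an impulse response to mediators in a finite-order VAR. On the technical side, recovering a rational transfer function from finitely many coefficients is the classical partial realisation problem \citep{hokalman,tether,heij}; see \citet{hannan69} and \citet{zadrozny} for VARMA identification. Our Lemma~\ref{lem:stop} is a standard rank argument from that literature, and the invertible case of our first theorem follows readily from it. The non-invertible case draws on the observation that tall transfer functions are generically free of zeros \citep{andersondeistler}.

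Realisation theory says when \emph{all} coefficients are determined. A transmission effect, however, is a single polynomial in the coefficients, and it may be determined when they are not. The main work of this paper is to classify the channels for which this happens.

Section~\ref{sec:example} gives an example, Section~\ref{sec:framework} sets out the framework, and Section~\ref{sec:results} states the theorems. We conclude in Section~\ref{sec:conclusion} and collect the proofs in Appendix~\ref{app}.

\section{IRF Sufficiency in a Simple Model}\label{sec:example}

Let $y_t=A_1y_{t-1}+C_0\varepsilon_t+C_1\varepsilon_{t-1}$ be bivariate, with $C_1=\Phi_1-A_1C_0$ and
\[
A_1=\begin{bmatrix}-\tau&\frac12+\tau\\[2pt]-\frac12&\frac12\end{bmatrix},\qquad
C_0=\begin{bmatrix}1&0\\1&1\end{bmatrix},\qquad
\Phi_1=\begin{bmatrix}0&\frac12\\[2pt]0&\frac12\end{bmatrix}.
\]
At $\tau=0$ this is one of the models in Appendix F of WLSW, although we vary it in a different direction. For small $\tau$ it is stable and invertible, and its structural and Cholesky IRFs coincide. At horizons zero to three they are $C_0$, $\Phi_1$,
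\[
\Phi_2=\begin{bmatrix}0&\frac14\\[2pt]0&0\end{bmatrix}
\qquad\text{and}\qquad
\Phi_3=\begin{bmatrix}0&-\frac{\tau}{4}\\[2pt]0&-\frac18\end{bmatrix}.
\]

Consider the channel from $\varepsilon_{1,t}$ to $y_{1,t+1}$ through $y_{2,t}$. The shock raises $y_{2,t}$ by one, and the edge from $y_{2,t}$ to $y_{1,t+1}$ has coefficient $\frac12+\tau$. The effect is therefore $\frac12+\tau$. Although the outcome occurs at horizon one, $\tau$ first appears in the IRFs at horizon three, which is $H^*$ for $K=2$ and $p=q=1$.

By contrast, take the channel from $\varepsilon_{1,t}$ to $y_{2,t+1}$ through $y_{1,t+1}$. In any invertible model, its effect is the response of $y_{1,t+1}$ times a ratio of two Cholesky impact responses, so horizon one is enough. We will see that every channel behaves like one of these two.

\section{The General Framework}\label{sec:framework}

We use the framework of WLSW, with the model solved for $y_t$. The variables are labelled in the order given by the researcher's transmission matrix, and the shock of interest is the first.

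\subsection{Dynamic Models and Impulse Responses}

Fix $K\ge1$, $p\ge1$ and $q\ge0$, and let
\begin{equation}\label{eq:model}
y_t=\sum_{l=1}^pA_ly_{t-l}+\sum_{s=0}^qC_s\varepsilon_{t-s},
\end{equation}
with real $K\times K$ coefficients. Put $A(z)=I-\sum_lA_lz^l$ and $C(z)=\sum_sC_sz^s$. Let $m(z)$ be the first column of $C(z)$, and let $C_-(z)$ collect the remaining columns. A subscript $s$ on a power series denotes its coefficient of $z^s$, which is zero for $s<0$.

\begin{assumption}\label{as:basic}
The shocks $\varepsilon_t$ are white noise with covariance $I$, the matrix $C_0$ is non-singular, and $\det A(z)\ne0$ for $|z|\le1$.
\end{assumption}

\begin{assumption}\label{as:rank}
$C_-(z)$ has rank $K-1$ for all $|z|<1$.
\end{assumption}

By a \emph{model} we mean $(A,C)$ satisfying Assumption~\ref{as:basic}. It is \emph{invertible} if $\det C(z)\neq0$ for $|z|\le1$, in which case Assumption~\ref{as:rank} holds automatically. Define
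\[
M=CC_0^{-1},\qquad \Theta=A^{-1}M,\qquad \Phi=A^{-1}C,\qquad \phi=A^{-1}m,\qquad \Sigma=C_0C_0'.
\]
The $\Phi_s$ are the structural IRFs, and the $\phi_s$ are the responses to a one-standard-deviation shock of interest.

The Cholesky IRFs $\tilde\Phi_s$ are the responses to the Cholesky-orthogonalised Wold innovations. By the matrix Fej\'er--Riesz theorem \citep[see][]{hannan70}, there is a unique real matrix polynomial $\tilde C$ of degree at most $q$ such that $\tilde C\tilde C^*=CC^*$ on $|z|=1$, $\det\tilde C(z)\ne0$ for $|z|<1$, and $\tilde C_0$ is lower-triangular with positive diagonal. Then $\tilde\Phi=A^{-1}\tilde C$. The information available up to horizon $H$ is
\[
\calD_H=(\phi_s,\tilde\Phi_s)_{0\le s\le H}.
\]
In an invertible model, $\tilde\Phi=\Theta\tilde\Phi_0$ and $\tilde\Phi_0\tilde\Phi_0'=\Sigma$, so $\Phi_0,\dots,\Phi_H$ determine $\calD_H$.

\begin{definition}
A class $\calM$ of models is \emph{statistically identified} if any two of its members with the same $\Theta$ have the same $(A,M)$. A model is \emph{uniquely represented} if no other $(A,M)$ with degrees at most $(p,q)$ and $A(0)=M(0)=I$ yields its $\Theta$.
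\end{definition}

Echelon forms give statistically identified classes. So do the uniquely represented models, which are those with $A$ and $M$ left-coprime and $[A_p,\,M_q]$ of rank $K$ \citep{hannan69}.

\subsection{Graphs and Terminal Channels}

Let $W$ be the unit lower-triangular matrix for which $W\Sigma W'$ is diagonal; it equals $DL$ in the notation of WLSW. Their \emph{path coefficients} are the entries of
\begin{equation}\label{eq:coef}
B_0=I-W,\qquad B_l=WA_l\quad(1\le l\le p),\qquad \omega_s=Wm_s\quad(0\le s\le q).
\end{equation}
The graph has a node for the shock and a node $(k,s)$ for each $y_{k,t+s}$, $s\ge0$. For $s\le q$, an edge with coefficient $(\omega_s)_k$ leads from the shock to $(k,s)$. An edge with coefficient $(B_l)_{ik}$ leads from $(k,s)$ to $(i,s+l)$ if $1\le l\le p$, or if $l=0$ and $k<i$. We keep edges whose coefficient is zero, so that all models share one graph.

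\begin{definition}
Fix an outcome $(j,h)$. A \emph{channel} $P$ is a set of paths from the shock to $(j,h)$. Its \emph{transmission effect} $\calQ(P)$ is the sum over these paths of the product of their path coefficients.
\end{definition}

The \emph{last segment} of a path is the sequence $\sigma=(k_1<\dots<k_r=j)$ of variables that it visits in period $h$.

\begin{definition}
For a set $\calS$ of such sequences, let $P_\calS$ consist of all paths whose last segment lies in $\calS$. A channel $P$ is \emph{terminal} if, for some $\calS$, $\calQ(P)=\calQ(P_\calS)$ as polynomials in the path coefficients.
\end{definition}

We compare polynomials because two paths that use the same coefficients in a different order have the same effect. For $h=0$ every channel is terminal.

Let $B_0(\sigma)$ be the product of the coefficients along $\sigma$, with $B_0(\sigma)=1$ if $r=1$. The paths that enter period $h$ at variable $k$ deliver to that node the $k$th entry of $\omega_h+\sum_{l\ge1}B_l\phi_{h-l}=W\phi_h$, where $\omega_h=0$ for $h>q$. A terminal channel therefore has effect
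\begin{equation}\label{eq:terminal}
\calQ(P)=\eta'W\phi_h,\qquad \eta_k=\sum_{\sigma\in\calS:\;k_1=k}B_0(\sigma).
\end{equation}
In an invertible model $W=\diag(\tilde\Phi_0)\tilde\Phi_0^{-1}$, so this is a continuous function of $(\tilde\Phi_0,\phi_h)$.

\begin{example}\label{ex:nonterminal}
Setting $B_0=0$ and all other path coefficients to one counts the paths in $P$ that have no contemporaneous edge. These paths all have last segment $(j)$, so a terminal channel contains all of them or none. Hence, for $q,h\ge1$, the channel through a given variable on impact is not terminal. Neither is the channel that visits a given variable $k\ne j$ at least once, nor the complement of either. This covers the direct, indirect, implementation and anticipation channels of WLSW, the last two with GDP as the outcome. The same test shows that their consumption and investment channels are not terminal.
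\end{example}

\section{Main Results}\label{sec:results}

We first show that $H^*$ horizons are enough. We then give the exact horizon of each channel, in the worst case and at almost every model, and finally examine the role of statistical identification.

\subsection{IRF Sufficiency}

Our first theorem removes both the restriction to SVARs and the invertibility requirement from Theorem 4(ii) of WLSW.

\begin{theorem}\label{thm:suff}
Let $p\ge1$ and $q\ge0$, and let $\calM$ be a statistically identified class of models satisfying Assumption~\ref{as:rank}. Two members of $\calM$ with the same $\calD_{H^*}$ have the same path coefficients \eqref{eq:coef}. Hence the effect of every channel, at every horizon $h$, is a function of $\calD_{H^*}$ on $\calM$.
\end{theorem}

For an invertible, uniquely represented model the function is explicit. With $\Theta_s=\tilde\Phi_s\tilde\Phi_0^{-1}$, solve
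\begin{equation}\label{eq:solve}
[A_1,\dots,A_p]\,T_H=[\Theta_{q+1},\dots,\Theta_H],\qquad
T_H=(\Theta_{q+k-l})_{1\le l\le p,\;1\le k\le H-q},
\end{equation}
at $H=H^*$, where $T_H$ has full row rank. Then set $m_s=\phi_s-\sum_lA_l\phi_{s-l}$ and apply \eqref{eq:coef}. For $q=0$ the system is triangular, and the coefficients that enter an effect at horizon $h$ follow from $\calD_{\min(h,p)}$. This recovers the SVAR result.

\begin{example}
Assumption~\ref{as:rank} cannot be dropped. Let $K=2$, $p=q=1$, $A(z)=(1-z/2)I$ and $m=(1,0)'$, and let $C_-(z)$ be either $(1+z/3)(1,1)'$ or $(1/3+z)(1,1)'$. Both models are uniquely represented, and they share $\phi$ and $\tilde\Phi$ at all horizons. Yet the path $\varepsilon_{1,t}\to y_{1,t}\to y_{2,t}$ has effect $1/2$ in the first and $1/10$ in the second.
\end{example}

\subsection{The Exact Horizon of a Channel}

A researcher is typically interested in a few channels and might hope that these need fewer responses than the whole graph. The next theorem shows that only terminal channels can.

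\begin{theorem}\label{thm:exact}
Let $p,q\ge1$, and let $\calM$ be a statistically identified class of invertible models that contains all uniquely represented invertible models. For a non-empty channel $P$ with outcome $(j,h)$, the smallest $H\ge0$ such that $\calQ(P)$ is a function of $\calD_H$ on $\calM$ is
\[
\begin{cases}\min(h,H^*)&\text{if $P$ is terminal},\\ H^*&\text{otherwise}.\end{cases}
\]
This remains true if $\calD_H$ is enlarged by the responses $\Phi_0,\dots,\Phi_H$ to all structural shocks.
\end{theorem}

The condition on $\calM$ holds for any scheme that selects among the invertible representations without excluding a transfer function. Lower bounds carry over to larger classes. For non-terminal channels, $H^*$ therefore remains exact if $\calM$ is enlarged to any class covered by Theorem~\ref{thm:suff}.

\subsection{The Exact Horizon at Almost Every Model}

When $K\ge2$, the worst case is exceptional. Outside a set of coefficients of Lebesgue measure zero, the threshold does not depend on the number of variables.

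\begin{theorem}\label{thm:generic}
Let $p,q\ge1$.
\begin{enumerate}[label=(\roman*)]
\item Almost every model, invertible or not, satisfies Assumption~\ref{as:rank} and has the following property: every model that satisfies Assumption~\ref{as:rank} and has the same $\calD_{p+q}$ has the same path coefficients.
\item Let $P$ be a non-empty channel. Let $0\le H<\min(h,p+q)$ if $P$ is terminal, and $0\le H<p+q$ otherwise. Then almost every invertible model lies on a line segment of uniquely represented invertible models along which $\Phi_s$ and $\tilde\Phi_s$, $s\le H$, are constant, while $\calQ(P)$ ranges over an interval of positive length.
\end{enumerate}
\end{theorem}

At almost every invertible model, then, no non-terminal effect is determined at horizon $p+q-1$, and all of them are at horizon $p+q$. As an illustration, take $K=p=q=3$, the dimensions of the DSGE example of WLSW, without its cross-equation restrictions. The channels of Example~\ref{ex:nonterminal} need six horizons at almost every invertible model and twelve in the worst case, whatever the value of $h\ge1$.

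\subsection{The Role of Statistical Identification}

Formula \eqref{eq:terminal} uses no identification scheme. This property, too, characterises terminal channels.

\begin{theorem}\label{thm:ident}
Let $p,q\ge1$ and let $P$ be a channel.
\begin{enumerate}[label=(\roman*)]
\item On the class of all invertible models, $\calQ(P)$ is a function of $(\Phi_s,\tilde\Phi_s)_{s\ge0}$ if and only if $P$ is terminal.
\item If $P$ is not terminal, there are $\delta>0$ and a compact set of invertible models such that, for every sample size $N$ and every estimator $\hat\calQ$ based on $y_1,\dots,y_N$,
\[
\sup\Pr\bigl(|\hat\calQ-\calQ(P)|\ge\delta\bigr)\ge\tfrac12 .
\]
The supremum is over the uniquely represented models in this set, with Gaussian shocks.
\end{enumerate}
\end{theorem}

The source of (ii) is the near-cancellation of autoregressive and moving average factors, a familiar form of weak identification \citep{dufour97,andrewscheng}. The theorem shows that it affects every non-terminal channel.

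\section{Conclusion}\label{sec:conclusion}

Impulse responses are sufficient for TCA in statistically identified SVARMA models that satisfy a generic rank condition, provided they are known up to horizon $H^*$. For invertible models with $p,q\ge1$ and no further restrictions, this bound is exact for every non-terminal channel, and the corresponding threshold at almost every model is $p+q$. A researcher who works with impulse responses should thus choose the horizon according to the lag orders, and not only according to the date of the outcome.

Our results take upper bounds on the lag orders as given. The lower bounds concern models without cross-equation restrictions, and a tightly parameterised equilibrium model may need fewer responses. Theorem~\ref{thm:ident} also suggests that inference on non-terminal channels should be made robust to weak identification, which we have not attempted here.

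\appendix
\numberwithin{equation}{section}
\section{Proofs of Main Theorems}\label{app}

Section~\ref{app:kernel} describes the changes of coefficients that leave the first IRFs unchanged. Section~\ref{app:flat} classifies the channels that are insensitive to them, and Section~\ref{app:main} proves the theorems. Throughout, $n=Kp$, and $\iota_1,\dots,\iota_K$ are the unit vectors of $\R^K$.

\subsection{Perturbations that Preserve Impulse Responses}\label{app:kernel}

A \emph{pair} $(A,M)$ consists of real $K\times K$ polynomials of degrees at most $p$ and $q$ with $A(0)=M(0)=I$. We impose no root conditions and treat $\Theta=A^{-1}M$ as a power series. Let $\calK_H=\calK_H(A,M)$ be the space of all $(d,e)$, with $d$ and $e$ real $1\times K$ polynomials, such that
\[
\deg d\le p,\qquad \deg e\le q,\qquad d(0)=e(0)=0,\qquad d\Theta-e=O(z^{H+1}).
\]
For $H=\infty$ the last condition means $d\Theta=e$. Any second pair satisfies
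\begin{equation}\label{eq:diff}
(A-A^\sharp)\Theta-(M-M^\sharp)=A^\sharp(\Theta^\sharp-\Theta).
\end{equation}
Thus $\Theta^\sharp$ agrees with $\Theta$ up to horizon $H$ if and only if every row of $(A-A^\sharp,M-M^\sharp)$ lies in $\calK_H$. In particular, unique representation means $\calK_\infty=0$.

Let $F$ be the $n\times n$ companion matrix with first block row $[A_1,\dots,A_p]$. Put $X=[\Theta_q',\dots,\Theta_{q-p+1}']'$ and $\bd=[d_1,\dots,d_p]$. Since $\Theta_s=\sum_lA_l\Theta_{s-l}$ for $s>q$,
\begin{equation}\label{eq:state}
(d\Theta)_{q+1+k}=\bd F^kX\qquad(k\ge0).
\end{equation}
For $H\ge q$, the polynomial $e$ must be the truncation of $d\Theta$ at degree $q$. So $(d,e)\mapsto\bd$ identifies $\calK_H$ with the left null space of $[X,FX,\dots,F^{H-q-1}X]$, which is the matrix $T_H$ in \eqref{eq:solve}.

\begin{lemma}\label{lem:stop}
For every pair, (i) if $H\ge q$ and $\calK_H=\calK_{H+1}$, then $\calK_H=\calK_\infty$; and (ii) $\calK_{H^*}=\calK_\infty$.
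\end{lemma}

\begin{proof}
In (i), the columns of $F^{H-q}X$ lie in the column space of $T_H$. That space is then $F$-invariant and contains the columns of every $F^kX$.

For (ii), note that $\dim\calK_q=Kp$. If $p>q$, then for $0\le k<p-q$ the matrix $F^kX$ has $I$ in block $q+k+1$ and zeros below it. Hence $T_p$ has rank $K(p-q)$ and $\dim\calK_p=Kq$. In both cases $\dim\calK_{\max(p,q)}=K\min(p,q)$. By (i), the dimension falls at each further step until $\calK_\infty$ is reached.
\end{proof}

In the rest of this section and in Section~\ref{app:flat}, $p,q\ge1$. We call a pair \emph{regular} if $\calK_{p+q}=0$, and \emph{slow} if $\calK_{H^*-1}\ne0=\calK_\infty$. Regularity and $\calK_\infty=0$ are full-rank conditions on $T_{p+q}$ and $T_{H^*}$, so both are open conditions.

For a vector polynomial $m$ of degree at most $q$, put $\phi=A^{-1}m$ and $x=x(m)=[\phi_q',\dots,\phi_{q-p+1}']'$. This vector is linear in $m$, and $x(Mb)=Xb$ for $b\in\R^K$. With $w_d$ the truncation of $d\phi$ at degree $q$, we have, as in \eqref{eq:state},
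\begin{equation}\label{eq:statem}
d\phi-w_d=\sum_{k\ge0}(\bd F^kx)\,z^{q+1+k}.
\end{equation}

Let $\calA$ be the set of $A$ for which $F$ has $n$ distinct real eigenvalues $\alpha_i$, with left eigenvectors $\bd^i$. It is open, and diagonal examples show that it is non-empty. The first block $d^i_1$ is non-zero, since otherwise $\bd^iF=\alpha_i\bd^i$ would force all blocks to vanish in turn. For $u\in\R^K$ we have $x(z^qu)=[u',0,\dots,0]'$ and $x(z^{q-1}u)=Fx(z^qu)$, so
\begin{equation}\label{eq:forms}
\bd^ix(z^qu)=d^i_1u,\qquad \bd^ix(z^{q-1}u)=\alpha_id^i_1u .
\end{equation}
The linear forms $m\mapsto\bd^ix(m)$ are therefore non-zero and pairwise non-proportional.

The next lemma shows that slow pairs, although exceptional when $K\ge2$, supply many perturbations of $(A,m)$. Note that $H^*\le q+n$.

\begin{lemma}\label{lem:span}
There is a non-empty open set $\calO$ of $(A,m)$ with the following property. Let $(A,m)\in\calO$, $b=m(0)$ and $H^*\le k\le q+n$. Then there are finitely many slow pairs $(A,M^{(i)})$ with $M^{(i)}b=m$, and $(d^{(i)},e^{(i)})\in\calK_{H^*-1}(A,M^{(i)})$, such that $d=\sum_id^{(i)}$ and $w=\sum_ie^{(i)}b$ satisfy
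\begin{equation}\label{eq:span}
d\phi-w=z^k/\det A(z).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Case $q\ge p$.} Here $k=H^*=q+n$. Let $\calO$ be the set on which $b\ne0$ and $x,Fx,\dots,F^{n-1}x$ are independent. It is non-empty: take $A\in\calA$ and $m$ with $b\neq0$ and all $\bd^ix\ne0$.

Extend $b$ to a basis $b,b_2,\dots,b_K$, and define $M$ by $Mb=m$ and $Mb_i=A(z)b_i$. Then $\Theta b_i=b_i$, and $q-p+1\ge1$ gives $Xb_i=0$. By \eqref{eq:state}, the pair is slow, and a non-zero $(d,e)\in\calK_{H^*-1}$ has $\bd F^{n-1}x\ne0$. The polynomial
\[
(d\phi-eb)\det A=d\adj(A)m-eb\det A
\]
has degree at most $q+n$ and lowest term $(\bd F^{n-1}x)z^{q+n}$. Rescaling $(d,e)$ gives \eqref{eq:span}.

\emph{Case $p>q$.} Put $\nu=(K-1)(p-q)=q+n-H^*$. Let $\kappa$ be the first row of $\adj A$, so that $\kappa A=(\det A)\iota_1'$. Put $f=\kappa m=(\det A)\iota_1'\phi$, which has degree at most $(K-1)p+q=Kq+\nu$. Consider the conditions:
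\begin{enumerate}[label=(\alph*),nosep]
\item $f$ has degree $Kq+\nu$, and its roots are distinct, real and non-zero;
\item none of these roots is a root of $\det A$;
\item the $Kq$ polynomials $z^l\kappa(z)\iota_i$, $0\le l<q$, $1\le i\le K$, are linearly independent.
\end{enumerate}
Condition (a) defines an open set, which is non-empty because we may take $A$ diagonal and $m$ a polynomial multiple of $\iota_1$. Conditions (b) and (c) follow from the non-vanishing of a resultant and of a minor, both polynomial in $(A,m)$. Neither polynomial is identically zero. Indeed, for $A=I-z^p\sum_{i<K}\iota_i\iota_{i+1}'$ and $m=\iota_1+z^q\iota_K$, we have $\det A=1$, $\kappa=(1,z^p,\dots,z^{(K-1)p})$ and $f=1+z^{Kq+\nu}$. Hence (a)--(c) hold on a non-empty open set $\calO$. Fix $(A,m)\in\calO$.

\emph{Step 1: one pair for each base.} To each root $\zeta$ of $f$ attach the vector
\[
[\kappa(\zeta),\zeta\kappa(\zeta),\dots,\zeta^{q-1}\kappa(\zeta)]\in\R^{Kq}.
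\]
These vectors are non-zero by (b). They also span $\R^{Kq}$: if $\deg\mu<q$ and $\kappa\mu$ vanishes at all roots of $f$, then $\kappa\mu=0$ by its degree, and $\mu=0$ by (c). Call a set $J$ of $Kq$ roots a \emph{base} if its vectors form a basis, and put $g_J(z)=\prod_{\zeta\in J}(1-z/\zeta)$.

Fix a base $J$. For each $u\in\R^K$ there is exactly one vector polynomial $\mu$ of degree at most $q$ with $\mu(0)=u$ and $\kappa\mu=0$ on $J$. So there is a unique pair $(A,M)$ with $\kappa M=0$ on $J$, and uniqueness gives $Mb=m$. The polynomial $\det M$ has degree at most $Kq$, vanishes on $J$ and equals one at zero. Thus $\det M=g_J$.

It follows that $M_q$ is non-singular, so $M^{-1}=O(z^{-q})$ at infinity. Moreover, each $\zeta\in J$ is a simple zero of $\det M$, so $M(\zeta)$ has rank $K-1$ and its left null space is spanned by $\kappa(\zeta)$. Hence $M^{-1}$ has a simple pole at $\zeta$ with residue $s_\zeta\kappa(\zeta)$, for some column $s_\zeta$.

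\emph{Step 2: this pair is slow.} Consider the linear map $e\mapsto(e(\zeta)s_\zeta)_{\zeta\in J}$ on rows $e$ with $\deg e\le q$ and $e(0)=0$. If $e$ is in its kernel, then $eM^{-1}$ has no poles, is bounded at infinity and vanishes at zero, so $e=0$. The map is therefore a bijection onto $\R^{Kq}$. The residue of $eM^{-1}A$ at $\zeta$ is
\[
(e(\zeta)s_\zeta)\,\det A(\zeta)\,\iota_1',\qquad\text{where }\det A(\zeta)\ne0 .
\]
If $(d,e)\in\calK_\infty$, then $eM^{-1}A=d$ has no poles, so $e=0$ and $d=0$. On the other hand, we can choose $e$ such that
\[
d:=eM^{-1}A+z^{H^*}\iota_1'/g_J
\]
has no poles. As $H^*-Kq=p$, this $d$ is a polynomial of degree at most $p$, and $d(0)=0$. Also $d\Theta-e=z^{H^*}\iota_1'\Theta/g_J$. Hence $0\ne(d,e)\in\calK_{H^*-1}$, the pair is slow, and
\begin{equation}\label{eq:base}
d\phi-eb=z^{H^*}\,\frac{f/g_J}{\det A}.
\end{equation}

\emph{Step 3: varying the base.} Each of the $\nu$ roots $\xi\notin J$ has a non-zero vector, so it can be exchanged for some element of $J$ to give a base $J_\xi$. The polynomial $f/g_J$ vanishes at all roots outside $J$, while $f/g_{J_\xi}$ vanishes at all of them except $\xi$, where it is non-zero. These $\nu+1$ polynomials are thus independent and span the polynomials of degree at most $\nu$. One of their linear combinations equals $z^{k-H^*}$, and the same combination of the identities \eqref{eq:base} gives \eqref{eq:span}.
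\end{proof}

\begin{lemma}\label{lem:dense}
Let $(A,M)$ be slow, $H<p+q$ and $(d,e)\in\calK_H(A,M)$. Then $(A,M,d,e)$ is a limit of points $(A^\sharp,M^\sharp,d^\sharp,e^\sharp)$ with $(A^\sharp,M^\sharp)$ regular and $(d^\sharp,e^\sharp)\in\calK_H(A^\sharp,M^\sharp)$.
\end{lemma}

\begin{proof}
Since $e\Theta^{-1}-d=-(d\Theta-e)\Theta^{-1}$, the statement is unchanged when $(A,d,p)$ and $(M,e,q)$ are interchanged. We may thus assume $q\ge p$, so that $H^*=q+n$.

Call $\bd$ \emph{cyclic} if $\bd,\bd F,\dots,\bd F^{n-1}$ are independent. Take $0\ne(\bar d,\bar e)\in\calK_{H^*-1}\subseteq\calK_H$. For some column $\bar x$ of $X$, the number $\bar\bd F^k\bar x$ is zero for $k\le n-2$ and non-zero for $k=n-1$. The matrix $(\bar\bd F^{i+k}\bar x)_{0\le i,k<n}$ is then non-singular, so $\bar\bd$ is cyclic. Hence $\bd+\tau\bar\bd$ is cyclic for all but finitely many $\tau$, and it suffices to treat cyclic $\bd$.

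Choose $x^\circ$ with $\bd F^kx^\circ=0$ for $k\le n-2$ and $\bd F^{n-1}x^\circ=1$. By the same matrix argument, $x^\circ,Fx^\circ,\dots,F^{n-1}x^\circ$ is a basis. Put
\[
X^\circ=[x^\circ,F^px^\circ,\dots,F^{(K-1)p}x^\circ].
\]
Then $\bd F^kX^\circ=0$ for $k\le p-2$, and $[X^\circ,\dots,F^{p-1}X^\circ]$ is non-singular. Given $A$, the matrices $\Theta_1,\dots,\Theta_q$ can be set freely by the choice of $M$. As $q\ge p$, some pair $(A,M^\circ)$ has $X^\circ$ as its matrix $X$, and this pair is regular.

Let $M^\tau=(1-\tau)M+\tau M^\circ$, and let $e^\tau$ be $e$ plus the truncation of $dA^{-1}(M^\tau-M)$ at degree $q$. By \eqref{eq:state} and $H-q-1\le p-2$, we have $(d,e^\tau)\in\calK_H(A,M^\tau)$. The determinant of $T_{p+q}$ at $(A,M^\tau)$ is a polynomial in $\tau$ that is non-zero at $\tau=1$. So $(A,M^\tau)$ is regular for all small $\tau\ne0$.
\end{proof}

Slow pairs exist by Lemma~\ref{lem:span}, and hence regular pairs exist. Since $\det T_{p+q}$ is a polynomial, almost every pair is regular.

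\subsection{Channels that Are Insensitive to Perturbations}\label{app:flat}

Fix a channel $P$ and use \eqref{eq:coef} to write $\calQ(P)=G_W(A,m)$. This is a polynomial in $(W,A,m)$, and it is linear in $m$. The entry date and the lags along any path add up to $h$, so
\begin{equation}\label{eq:weight}
G_W\bigl(A(cz),m(cz)\bigr)=c^h\,G_W(A,m).
\end{equation}
For $H\le\infty$, we say that $P$ is \emph{$H$-flat} at a pair $(A,M)$ if
\begin{equation}\label{eq:flat}
\frac{\partial}{\partial\tau}\,G_W\bigl(A-\tau vd,\;(M-\tau ve)b\bigr)\Big|_{\tau=0}=0
\end{equation}
for all $(d,e)\in\calK_H$, all $v,b\in\R^K$ and all unit lower-triangular $W$.

\begin{lemma}\label{lem:toflat}
Let $H\le\infty$. If $\calQ(P)$ is a function of $(\Phi_s)_{s\le H}$ on all invertible models, then $P$ is $H$-flat at every pair. If it is such a function on the uniquely represented invertible models, then $P$ is $H$-flat at every pair with $\calK_\infty=0$.
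\end{lemma}

\begin{proof}
Replacing $z$ by $cz$, $c>0$, maps each $\calK_H$ onto that of the rescaled pair and, by \eqref{eq:weight}, preserves flatness. Taking $c$ small, we may assume that $\det A$ and $\det M$ have no zeros in $|z|\le1$.

The case $b=0$ is trivial. Given $W$ and $b\ne0$, let $C_0=\|Wb\|\,W^{-1}U$, with $U$ orthogonal and $U\iota_1=Wb/\|Wb\|$. Then $C_0\iota_1=b$, and $WC_0C_0'W'$ is diagonal. For small $\tau$, $(A-\tau vd,(M-\tau ve)C_0)$ is an invertible model, and it is uniquely represented if $\calK_\infty(A,M)=0$. By \eqref{eq:diff}, its $\Phi_s$, $s\le H$, do not depend on $\tau$. Neither, therefore, does its effect.
\end{proof}

Fix $W$ and $v\in\R^K$. The derivative of $G_W(A-\tau vd,m-\tau vw_d)$ at $\tau=0$ is linear in $\bd$, so it equals $\bd\gamma_v$ for a vector $\gamma_v=\gamma_v(A,m)\in\R^n$. This vector is polynomial in $(A,m)$ and linear in $m$. If $(d,e)\in\calK_H(A,M)$ with $H\ge q$ and $m=Mb$, then $eb=w_d$, and the left side of \eqref{eq:flat} is $\bd\gamma_v$. The following lemma is the key to all our lower bounds.

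\begin{lemma}\label{lem:rigid}
Suppose that, for all $W$, $v$, $m$ and $A\in\calA$, and every left eigenvector $\bd^i$ of $F$,
\begin{equation}\label{eq:R}
\bd^ix(m)=0\quad\Longrightarrow\quad\bd^i\gamma_v(A,m)=0 .
\end{equation}
Then $P$ is terminal.
\end{lemma}

\begin{proof}
We may assume $h\ge1$. Fix $W$, put $a=I-A$, and write $G(a,m)=G_W(A,m)$. Let $\partial G(a,m)[\dot a]$ denote the derivative with respect to $a$ in the direction $\dot a$.

\emph{Step 1: two differential identities.} Fix $A\in\calA$. Both expressions in \eqref{eq:R} are linear in $m$, so $\bd^i\gamma_v=c_i\bd^ix$ with $c_i$ independent of $m$. Interpolating the $c_i$ at the $\alpha_i$ gives $\gamma_v=\chi(F)x$ for a polynomial $\chi$ of degree less than $n$. Let $\chi_{rk}$ be its $k$th coefficient when $v=\iota_r$. For a vector power series $\psi$ with truncation $\psi_{\le q}$, define the linear functional
\[
\ell_A(\psi)=G(a,\psi_{\le q})+\sum_{r=1}^K\sum_{k=0}^{n-1}\chi_{rk}\,\iota_r'\psi_{q+1+k},
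\]
which does not depend on $m$. Then, for all $m$ and all directions $(\dot a,\dot m)$,
\begin{equation}\label{eq:ell}
\partial G(a,m)[\dot a]+G(a,\dot m)=\ell_A(\dot m+\dot aA^{-1}m).
\end{equation}
Indeed, this is clear for $\dot a=0$. For $(\dot a,\dot m)=(\iota_rd,-\iota_rw_d)$, both sides equal $\sum_k\chi_{rk}\bd F^kx$ by \eqref{eq:statem}. These two types of direction span all others.

Let $E$ be a constant $K\times K$ matrix and $\mu$ a vector polynomial with $\deg\mu<q$. From \eqref{eq:ell} and $A^{-1}=I+aA^{-1}$ we obtain
\begin{align}
\partial G(a,\mu)[z^{l+1}E]&=\partial G(a,z\mu)[z^lE]\qquad(1\le l<p),\label{eq:I1}\\
\partial G(a,\mu)[zE]&=G(a,zE\mu)+\partial G(a,z\mu)[Ea].\label{eq:I2}
\end{align}
These identities are polynomial in $a$ and hold on an open set, so they hold for all $a$.

Define $\lambda\in\R^K$ by $\lambda'u=G(zI,u)$ for $u\in\R^K$. The differential of $\phi=A^{-1}m$ is $A^{-1}(\dot m+\dot aA^{-1}m)$. Hence $\lambda'\phi_h$ also satisfies an identity of the form \eqref{eq:ell}, and with it \eqref{eq:I1} and \eqref{eq:I2}. The difference $\Delta=G-\lambda'\phi_h$ is thus linear in $m$ and satisfies \eqref{eq:weight}, \eqref{eq:I1} and \eqref{eq:I2}. Moreover $\Delta(zI,u)=0$, because $\phi=u/(1-z)$ at that point. We show that $\Delta=0$.

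\emph{Step 2: $\Delta$ vanishes on first-order autoregressions.} For a $K\times K$ matrix $Z$, define rows $\rho(Z)$ and $\rho_1(Z)$ by $\rho(Z)u=\Delta(zZ,u)$ and $\rho_1(Z)u=\Delta(zZ,zu)$. They are homogeneous of degrees $h$ and $h-1$, and \eqref{eq:I2} reads
\begin{equation}\label{eq:rho}
\partial\rho(Z)[E]=\rho_1(Z)E+\partial\rho_1(Z)[EZ].
\end{equation}
Write $Z=I+Y$, and let $\rho^{(r)}$ and $\rho_1^{(r)}$ be the parts of degree $r$ in $Y$. Taking $E=I=Z-Y$ and applying Euler's identity gives $h\rho-\partial\rho[Y]=h\rho_1$, that is,
\[
\rho_1^{(r)}=(1-r/h)\,\rho^{(r)}\qquad(r\ge0).
\]
We know that $\rho^{(0)}=0$. Suppose that $\rho^{(r-1)}=0$ for some $r\ge1$, so that also $\rho_1^{(r-1)}=0$. Taking $E=Y$ in \eqref{eq:rho} and comparing terms of degree $r$ gives $r\rho^{(r)}=r\rho_1^{(r)}$. Together with the last display, this forces $\rho^{(r)}=0$. By induction, $\rho=0$.

\emph{Step 3: $\Delta$ vanishes everywhere.} Suppose not, and let $\Delta_r\ne0$ be its part of highest degree $r$ in $a$. Take $E=I$ in \eqref{eq:I2}. The terms of degree $r$ give $0=(1+r)\Delta_r(a,z\mu)$, so $\Delta_r$ depends on $m$ only through $m_0$. Then \eqref{eq:I1}, with $\mu$ constant, shows that $\Delta_r$ does not depend on $A_2,\dots,A_p$. Hence $\Delta_r(a,m)=\Delta_r(zA_1,m_0)$, which is zero by Step 2. This is a contradiction.

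\emph{Step 4: the channel is terminal.} We now have $G_W=\lambda(W)'\phi_h$ for every $W$. For a sequence $\sigma$ that starts at $k$, let $\pi_\sigma$ be the path that runs from the shock through $(k,0),(k,1),\dots,(k,h)$ and then follows $\sigma$. Put $\calS=\{\sigma:\pi_\sigma\in P\}$, and let $\eta$ be as in \eqref{eq:terminal}.

Evaluate $G_W$ at $\omega_0=\iota_k$ and $B_1=\iota_k\iota_k'$, with $\omega_s=0$ for $s\ge1$ and $B_l=0$ for $l\ge2$. A path cannot leave variable $k$ and return to it within a period. So only the $\pi_\sigma$ with $\sigma$ starting at $k$ can have non-zero products, and $G_W=\eta_k$. At the same point $\phi_s=W^{-1}\iota_k$ for all $s\ge0$. Thus $\lambda(W)'W^{-1}\iota_k=\eta_k$ for every $k$, and $\calQ(P)=\eta'W\phi_h=\calQ(P_\calS)$ identically.
\end{proof}

\begin{lemma}\label{lem:class}
Let $P$ be non-empty and $0\le H<H^*$. If $P$ is $H$-flat at every slow pair, then $P$ is terminal and $h\le H$.
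\end{lemma}

\begin{proof}
We have $\calK_{H^*-1}\subseteq\calK_H$. By linearity, the derivative of $G_W$ at $(A,m)\in\calO$ in the direction $(-vd,-vw)$ therefore vanishes for every $(d,w)$ supplied by Lemma~\ref{lem:span}.

Take $k=q+n$ in that lemma. By \eqref{eq:statem} and \eqref{eq:span}, $w=w_d$, $\bd\ne0$ and $\bd F^ix=0$ for $i\le n-2$. Since also $\bd\gamma_v=0$,
\[
\det[x,Fx,\dots,F^{n-2}x,\gamma_v]=0
\]
on $\calO$, and hence for all $(A,m)$.

Let $A\in\calA$, and multiply this matrix on the left by the matrix of left eigenvectors. Row $i$ becomes $[\bd^ix,\alpha_i\bd^ix,\dots,\alpha_i^{n-2}\bd^ix,\bd^i\gamma_v]$. On the hyperplane of $m$ with $\bd^ix=0$, expanding along this row and dividing by a non-zero Vandermonde determinant gives
\[
(\bd^i\gamma_v)\prod_{r\ne i}(\bd^rx)=0 .
\]
By \eqref{eq:forms}, no form $\bd^rx$ with $r\ne i$ vanishes identically on the hyperplane, so $\bd^i\gamma_v$ does. This is \eqref{eq:R}, and $P$ is terminal by Lemma~\ref{lem:rigid}.

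As $P$ is non-empty, so is $\calS$. We can thus fix $W$ such that $G_W=\lambda'\phi_h$ with $\lambda\ne0$. The derivative of $G_W$ in a direction $(-vd,-vw)$ is then the coefficient of $z^h$ in $\lambda'A^{-1}v\,(d\phi-w)$. Take $v=\lambda$ and suppose that $h>H$.

If $h\ge H^*$, apply Lemma~\ref{lem:span} with $k=\min(h,q+n)$. The coefficient of $z^{h-k}$ in $\lambda'A^{-1}\lambda/\det A$ then vanishes on an open set of $A$, and hence for all $A$. But it is positive at $A=(1-z)I$.

If $h<H^*$, take any slow pair. We have $\calK_{h-1}\ne\calK_h$: for $h\le q$ consider $(0,z^h\iota_1')$, and for $h>q$ use Lemma~\ref{lem:stop}(i). So some $(d,e)\in\calK_H$ has $d\Theta-e=z^hu'+O(z^{h+1})$ with $u\ne0$. For $b=u$, the derivative in \eqref{eq:flat} is $\|\lambda\|^2\|u\|^2\ne0$.

Both cases contradict flatness, so $h\le H$.
\end{proof}

\subsection{Proofs of Main Results}\label{app:main}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:suff}}]
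Let $(A,C)$ and $(A^\sharp,C^\sharp)$ be members of $\calM$ with the same $\calD_{H^*}$.

\emph{Step 1: $\tilde\Phi^\sharp=\tilde\Phi$.} The \emph{Wold pair} $(A,\tilde C\tilde C_0^{-1})$ has transfer function $\tilde\Phi\tilde\Phi_0^{-1}$. The transfer functions of the two Wold pairs agree up to horizon $H^*$. By \eqref{eq:diff} and Lemma~\ref{lem:stop}(ii), they are equal.

\emph{Step 2: $\phi^\sharp=\phi$.} If $q\ge p$, then
\[
(\det A)\,A^\sharp(\phi-\phi^\sharp)=A^\sharp\adj(A)\,m-m^\sharp\det A
\]
is a polynomial of degree at most $q+Kp=H^*$. It is also $O(z^{H^*+1})$, so it is zero.

If $p>q$, we adapt the uniqueness argument of Carath\'eodory--Fej\'er interpolation. Put
\[
\beta=\tilde\Phi^{-1}\phi=\tilde C^{-1}m,\qquad \beta^\sharp=\tilde\Phi^{-1}\phi^\sharp=(\tilde C^\sharp)^{-1}m^\sharp .
\]
Both are rational and have no poles in $|z|<1$. They are the first columns of $\tilde C^{-1}C$ and $(\tilde C^\sharp)^{-1}C^\sharp$, which are unitary at all but finitely many points of the unit circle. So both are analytic on the closed disc and have norm one on the circle.

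Let $g=\det\tilde C$. Then $g\beta=\adj(\tilde C)m$ is a polynomial of degree at most $Kq\le H^*$. The function $g\beta^\sharp$ has the same Taylor coefficients up to degree $Kq$ and the same $L^2$ norm on the circle. By Parseval's identity, its remaining coefficients vanish. Hence $\beta^\sharp=\beta$ and $\phi^\sharp=\phi$.

\emph{Step 3: $\Sigma^\sharp=\Sigma$ and $\Theta^\sharp=\Theta$.} For $K=1$ there is nothing left to prove. Otherwise, put $\Phi_-=A^{-1}C_-$. On the circle,
\[
\Phi_-\Phi_-^*=\tilde\Phi\tilde\Phi^*-\phi\phi^*=\Phi_-^\sharp(\Phi_-^\sharp)^* .
\]
At all but finitely many of its points, both factors have full column rank, and so $\Phi_-^\sharp=\Phi_-U$ with $U$ unitary. Solving for $U$ from $K-1$ independent rows shows that it is a real rational matrix function. The identities $\Phi^\sharp_-=\Phi_-U$ and $U(1/z)'=U(z)^{-1}$ thus hold as identities of rational functions.

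By Assumption~\ref{as:rank} for the two models, neither $U$ nor $U^{-1}$ has a pole in $|z|<1$. The second identity then excludes poles of $U$ in $|z|>1$ and at infinity, and boundedness excludes poles on the circle. So $U$ is a constant orthogonal matrix, and $\Phi^\sharp=\Phi\diag(1,U)$. Consequently, $\Sigma=\Phi_0\Phi_0'$ and $\Theta=\Phi\Phi_0^{-1}$ are the same in both models.

Statistical identification now gives $A^\sharp=A$. The models therefore share $W$, $A$ and $m=A\phi$, and with them the coefficients \eqref{eq:coef}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:exact}}]
The stated horizons suffice by Theorem~\ref{thm:suff} and \eqref{eq:terminal}. Conversely, let $H<H^*$, and suppose that $\calQ(P)$ is a function of $\calD_H$ and $\Phi_0,\dots,\Phi_H$ on $\calM$. By invertibility, it is a function of $\Phi_0,\dots,\Phi_H$ alone. Lemma~\ref{lem:toflat} shows that $P$ is $H$-flat at every slow pair. By Lemma~\ref{lem:class}, $P$ is terminal and $h\le H$.
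\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:generic}(i)}]
Assumption~\ref{as:rank} is vacuous for $K=1$. For $K\ge2$, it holds whenever the two minors of $C_-$ that omit the last and the first row have a non-zero resultant. If $C_-$ has columns $\iota_k+z^q\iota_{k+1}$, these minors are $1$ and $z^{(K-1)q}$. The resultant is thus a non-zero polynomial, and Assumption~\ref{as:rank} holds almost everywhere.

We next show that the Wold pair is regular almost everywhere. Let $\Pi$ map $(A,C)$ to $A$ and the coefficients of $z^0,\dots,z^q$ in $C(z)C(1/z)'$. This is a polynomial map into a space of dimension $K^2(p+q)+K(K+1)/2$. Its differential is onto at $C(z)=I$, and hence almost everywhere. Preimages of null sets under $\Pi$ are therefore null.

The points $(A,\tilde C)$ with $\tilde C_0$ lower-triangular with positive diagonal form an open subset of a space of that same dimension. Those for which $(A,\tilde C\tilde C_0^{-1})$ is not regular form a null set $\mathcal Z$, so $\Pi(\mathcal Z)$ is null. Every model whose Wold pair is not regular lies in the null set $\Pi^{-1}(\Pi(\mathcal Z))$.

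Now let two models satisfy Assumption~\ref{as:rank} and share $\calD_{p+q}$, and let the first have a regular Wold pair. By \eqref{eq:diff}, they share $A$ and $\tilde C$. They also share $m$, which is the truncation of $A\phi$ at degree $q$, and hence all of $\phi$. Step 3 in the proof of Theorem~\ref{thm:suff} shows that they share $\Sigma$, and thus all path coefficients.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:generic}(ii)}]
Write the coefficients of $z,\dots,z^{p+q}$ in $d\Theta-e$ as the row of coefficients of $(d,e)$ times a square matrix $R$. This matrix is polynomial in $(A,M)$ and is non-singular exactly at the regular pairs. At such a pair, the last $K(p+q-H)$ rows of $\adj R$ form a basis of $\calK_H$. Inserting these rows and $v=\iota_1,\dots,\iota_K$ into the left side of \eqref{eq:flat} gives finitely many polynomials in $(A,M,W,b)$.

If all of them vanished identically, $P$ would be $H$-flat at every regular pair. By Lemma~\ref{lem:dense} and continuity, it would then be $H$-flat at every slow pair. Lemma~\ref{lem:class} would make $P$ terminal with $h\le H$, contrary to the choice of $H$. So one of the polynomials is non-zero.

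The map $(A,C)\mapsto(A,M,W,C_0\iota_1)$ is rational and, as in the proof of Lemma~\ref{lem:toflat}, attains every $(A,M,W,b)$ with $b\ne0$. Its composition with this polynomial is therefore non-zero almost everywhere. Thus almost every invertible model has a regular pair and a direction $(v,d,e)$, with $(d,e)\in\calK_H$, in which the derivative in \eqref{eq:flat} is non-zero. The models $(A-\tau vd,(M-\tau ve)C_0)$, for small $|\tau|$, form the required segment.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:ident}(i)}]
For terminal channels, use \eqref{eq:terminal}. Conversely, suppose that $\calQ(P)$ is a function of all IRFs. By Lemma~\ref{lem:toflat}, $P$ is $\infty$-flat at every pair. We verify \eqref{eq:R}.

Let $A\in\calA$ and $\bd^ix(m)=0$, and suppose first that $b=m(0)\ne0$. Extend $b$ to a basis $b,b_2,\dots,b_K$. By \eqref{eq:forms}, we can choose $u_k$ with $\bd^ix(b_k+z^qu_k)=0$. Define $M$ by $Mb=m$ and $Mb_k=b_k+z^qu_k$. Then $\bd^iX=0$, and so $\bd^iF^rX=0$ for all $r$. By \eqref{eq:state}, $\bd^i$ corresponds to an element of $\calK_\infty(A,M)$, and flatness gives $\bd^i\gamma_v=0$.

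Again by \eqref{eq:forms}, the hyperplane $\bd^ix=0$ contains points with $m(0)\ne0$. Such points are then dense in it, so \eqref{eq:R} holds. Lemma~\ref{lem:rigid} shows that $P$ is terminal.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:ident}(ii)}]
We use Le Cam's two-point argument. By (i), there are two invertible models with the same $\Phi$ whose effects differ by some $3\delta>0$. Take the union of a compact neighbourhood of each within the open set of invertible models. Regular pairs are dense, so the two models are limits of uniquely represented models $\theta_0^{(r)}$ and $\theta_1^{(r)}$ in this set.

Fix $N$. Under both sequences, the covariance matrix of $(y_1,\dots,y_N)$ converges to the same positive definite limit. The total variation distance $\epsilon_r$ between the two Gaussian laws therefore tends to zero. For large $r$, the effects at $\theta_0^{(r)}$ and $\theta_1^{(r)}$ differ by more than $2\delta$, so $\hat\calQ$ cannot lie within $\delta$ of both. The two error probabilities then add up to at least $1-\epsilon_r$. Letting $r\to\infty$ gives the bound.
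\end{proof}

\end{document}
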